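# Sharp limits on driver nodes and controllability scores in static and time-varying networks of bounded strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volumetric controllability score (VCS) distributes a fixed input budget over the nodes of a linear network so as to maximize the reachable volume. We use it to determine how many nodes one driver node can control efficiently. We assume that the absolute weights leaving each node, self-loop included, sum to at most $L$, and that the horizon $T$ satisfies $\tau=LT\ge2$. For static networks, the threshold is the Nyquist number $\tau/\pi$. Some networks attain their optimal volume with $\lfloor\tau/\pi\rfloor$ nodes per driver, and exceeding this number by a fixed factor costs every network an exponential increase in budget. Time variation changes both the threshold and the penalty. With $\nu$ nodes per driver, the least increase over all time-varying networks has exact order $\max\{1,\nu^2/\tau^3\}$. Over dissipative ones, it has exact order $\max\{1,\nu^2/\tau^2\}$. Relative to the uniform score, the largest possible VCS is asymptotic to $\tau/\pi$ for static networks and has order $\tau^{3/2}$ for time-varying ones. Finally, for a prescribed graph with free self-loops, we determine the closure of the set of VCSs when the weights are unrestricted, and the order of the largest VCS of a node when the weights and its out-degree are bounded.

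## I. Introduction

### A. Background

A basic question in network control is how many nodes must receive an input. Structural controllability answers it from the graph alone [1], [2], but the resulting driver sets can require prohibitive energy [3]. For several classes of linear time-invariant (LTI) systems, the energy grows exponentially with the number of nodes per driver [4]–[6]. Li et al. reported that temporal networks can need far less energy than static ones [7], and studied how the energy scales with the durations of the snapshots [8]. These findings raise two questions: at what number of nodes per driver does control become expensive, and how much can time variation help?

The controllability score of Sato and Terasaki [9] gives a natural benchmark for both. Its volumetric version, the VCS, is the allocation of a unit input budget that maximizes the reachable volume. It is uniform on undirected static networks [10]. Umezu and Sato extended it to linear time-varying (LTV) systems [11]. They observed that it favors upstream nodes and that it can be nonuniform on undirected temporal networks, and they left its relationship with the network structure as an open question.

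Later work identified the VCS with a D-optimal design and examined source-like nodes [12], constructed infinite-horizon scores [13], and studied the sensitivity to edge weights [14]. To our knowledge, neither the largest possible score nor a sharp limit on the advantage of time variation was known.

### B. Challenge

- The bounds in [4], [5] involve the eigenvalues of the system matrix and the conditioning of its eigenvectors. They weaken for highly nonnormal networks and do not apply to LTV systems.
- If the weights are bounded by $L$, the singular values of the state transition matrix can still be exponentially large or small in $LT$. Approximating this matrix directly loses a factor of that size. Such a loss hides the location of a threshold and overwhelms any polynomial law.
- The VCS is defined by a global optimization problem. It is not evident that the score of a node, relative to the uniform score, has any bound independent of the network size.

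### C. Contribution

Let $\tau=LT\ge 2$, where $L$ bounds the absolute column sums of the system matrix. An allocation has *efficiency* $E$ if its budget must be multiplied by $1/E$ to match the volume achieved by the VCS of the same network.

- We bound the best efficiency attainable with $\nu$ nodes per driver from both sides (Theorem 1). The upper bounds in the table hold for every network in the class, of any size, and every driver set. The lower bounds come from explicit networks.

| Class | Threshold for $\nu$ | Best efficiency beyond the threshold |
|---|---|---|
| Static | $\tau/\pi$ | at most $3\mathrm e^{-\eta^3\nu}$ if $(1-3\eta)\nu\ge\tau/\pi$, $\eta>0$ |
| Dissipative LTV | order $\tau$ | order $\tau^2/\nu^2$ |
| General LTV | order $\tau^{3/2}$ | order $\tau^3/\nu^2$ |

- For $m\le\nu$ snapshots and $\nu$ beyond the static threshold, we show that the exponent of the loss is $\nu/m$ up to logarithmic terms. The static threshold is also sharp for the control energy, measured against uniform actuation (Corollary 1).
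- We bound the VCS of a node by its own outgoing weights, with the optimal constant. We also determine the growth of the largest possible score (Theorem 2). For large $\tau$, an undirected temporal network can exceed the limit that applies to all static networks, directed or not.
- We address the open question of [11] for the VCS on a prescribed graph with free self-loops (Theorem 3). With unrestricted weights, the attainable scores fill an explicit polytope, up to its boundary. The only pairwise ranking forced by the graph is that a source scores at least as much as a sink.

The main idea is to use the Gramian of the VCS as the metric on the state space. In this metric, the optimality conditions bound the influence of every node, and the dynamics turn these bounds into derivative bounds with no exponential loss.

Several ingredients are classical. The optimality conditions are those of Kiefer and Wolfowitz [15], and the normalization is analogous to the Lewis position [16]. The number $\tau/\pi$ is the time–bandwidth dimension of Landau and Pollak [17]. Lemma 3 uses a counting argument familiar from eigenvalue inequalities such as [18].

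### D. Outline

Section II defines the systems, the VCS, and the efficiency. Section III develops the estimates behind the upper bounds, and Section IV constructs the extremal networks. Section V combines them into the main theorems. Section VI concludes.

## II. Preliminaries

### A. Notation

Let $n$ be the number of nodes, $e_i$ the standard basis vectors, $\mathbf 1$ the all-ones vector, and $\Delta$ the standard simplex in $\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the $\ell^1$ norm. The symbol $\|\cdot\|_{L^2}$ denotes the $L^2$ norm over the whole horizon. For a set $S$ of nodes, $p(S):=\sum_{i\in S}p_i$.

### B. Dynamical systems

We consider $\dot x(t)=A(t)x(t)$ on $[0,T]$, where $A$ is piecewise continuous, with state transition matrix $\Phi(t,s)$. The entry $A_{ji}$ is the weight of the edge $i\to j$. The system has *strength at most $\tau$* if
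$$
T\sum_{j=1}^n|A_{ji}(t)|\le\tau\qquad\text{for all $i$ and $t$.}
$$
It has *$m$ snapshots* if $[0,T]$ can be divided into $m$ intervals on which $A$ is constant. It is *static* if $m=1$. It is *dissipative* if $A(t)+A(t)^\top\preceq O$ for all $t$.

### C. Controllability score and efficiency

For $p\in\Delta$, add the input term $\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_n})u(t)$. The nodes with $p_i>0$ are the *drivers*. The controllability Gramian is
$$
W(p)=\sum_{i=1}^np_iW_i,\qquad W_i=\int_0^T\Phi(T,t)e_ie_i^\top\Phi(T,t)^\top\,\mathrm dt,
$$
and we extend $W$ linearly to $\mathbb R^n$. If $W(p)\succ O$, the minimum energy needed to reach $x$ from the origin is $x^\top W(p)^{-1}x$.

A *VCS* is a maximizer $p^*$ of $\det W(p)$ over $\Delta$ [9], [11]. It exists, and $W(p^*)\succ O$ because $W(\mathbf 1)\succ O$. We do not assume that it is unique. The *efficiency* of $p$ is
$$
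\operatorname{eff}(p):=\left(\frac{\det W(p)}{\det W(p^*)}\right)^{1/n}\in[0,1].
$$
Rescaling time preserves the strength, the VCS, and the efficiency. **We take $T=1$ in all constructions and proofs.**

The following facts are standard in optimal design [15], [19].

**Proposition 1.** Let $p\in\Delta$ satisfy $W(p)\succ O$, and put $g_i=\operatorname{tr}(W(p)^{-1}W_i)$. Then $\operatorname{eff}(p)\ge n/\max_ig_i$. The allocation $p$ is a VCS if and only if $g_i\le n$ for all $i$, and then $g_i=n$ whenever $p_i>0$. All VCSs have the same Gramian.

*Proof.* For $p'\in\Delta$, the arithmetic–geometric mean inequality gives
$$
(\det W(p')/\det W(p))^{1/n}\le\frac1n\sum_ip_i'g_i.
$$
This proves the bound and sufficiency. The derivative of $\log\det W$ at $p$ in the direction $e_i-p$ is $g_i-n$, which proves necessity. Equality on the support follows from $\sum_ip_ig_i=n$. The last claim follows from the strict concavity of $\log\det$. ∎

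We also use a scaling identity. If $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)\succ O$, the system $\Gamma A\Gamma^{-1}$ has the Gramians
$$
\widetilde W_i=\gamma_i^{-2}\,\Gamma W_i\Gamma. \tag{1}
$$

## III. Influence curves at the controllability score

In this section, we show that the influence of each node is close to a subspace of small dimension when it is measured in the metric of the VCS.

### A. Normalization

Fix a VCS $p^*$, and set
$$
q=np^*,\qquad F(t)=W(q)^{-1/2}\Phi(1,t),\qquad f_i(t)=F(t)e_i.
$$
We call $f_i$ the *influence curve* of node $i$. By definition,
$$
\dot F=-FA,\qquad \sum_iq_i\int_0^1f_if_i^\top\,\mathrm dt=I. \tag{2}
$$
Since $\|f_i\|_{L^2}^2=\operatorname{tr}(W(q)^{-1}W_i)$, Proposition 1 and the triangle inequality give
$$
\|Fb\|_{L^2}\le\|b\|_1\quad(b\in\mathbb R^n),\qquad \|f_i\|_{L^2}=1\ \text{ if }q_i>0. \tag{3}
$$

For a curve $f\in L^2([0,1];\mathbb R^n)$ and an integer $N\ge0$, define the *width*
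$$
\varepsilon_N(f):=\min_{\dim\mathcal V\le N}\left(\int_0^1\operatorname{dist}(f(t),\mathcal V)^2\,\mathrm dt\right)^{1/2},
$$
where $\mathcal V$ ranges over the subspaces of $\mathbb R^n$.

Let $c_0,c_1,\ldots\in\mathbb R^n$ be the coefficients of a Lipschitz curve $f$ in the orthonormal basis $1,\sqrt2\cos\pi t,\sqrt2\cos2\pi t,\dots$. Expanding $\dot f$ in the sine basis gives
$$
\|\dot f\|_{L^2}^2=\pi^2\sum_{\ell}\ell^2\|c_\ell\|^2. \tag{4}
$$
The choice $\mathcal V=\operatorname{span}\{c_0,\dots,c_{N-1}\}$ therefore yields
$$
\varepsilon_N(f)\le\frac{\|\dot f\|_{L^2}}{\pi N}\qquad(N\ge1). \tag{5}
$$

### B. Regularity of influence curves

Let $D_i$ be the number of nodes $j\ne i$ with $A_{ji}\not\equiv0$.

**Lemma 1.** If the strength is at most $\tau$ and $\tau\ge2$, then
$$
\|\dot f_i\|_{L^2}\le\min\Big\{\sum_j\sup_t|A_{ji}(t)|,\ \ \tau\sqrt{D_i+1},\ \ \sqrt3\,\tau^{3/2}\Big\}.
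$$

*Proof.* We have $\dot f_i=-\sum_jA_{ji}f_j$ and $\|f_j\|_{L^2}\le1$. The triangle inequality gives the first bound. For the second, integrate $\|\dot f_i(t)\|^2\le\tau^2\sum_j\|f_j(t)\|^2$, where the sum runs over $i$ and its out-neighbors.

For the third, let $M=\max_{j,t}\|f_j(t)\|$ be attained at $(j,t_0)$. Every influence curve has speed at most $\tau M$. Hence $\|f_j(t)\|\ge M(1-\tau|t-t_0|)$. Since $\tau\ge2$, the horizon contains an interval of length $1/\tau$ with endpoint $t_0$. Integrating over it gives $1\ge M^2/(3\tau)$. Thus every speed is at most $\tau\sqrt{3\tau}$. ∎

Within a snapshot, (3) controls derivatives of every order. This is the source of the constant $1/\pi$.

**Lemma 2.** Suppose that the system has $m$ snapshots and strength at most $\tau$. For every $\beta>1$ and every integer $s\ge1$,
$$
\varepsilon_N(f_i)^2\le m\beta^{-2s},\qquad\text{where } N=\lfloor\beta\tau/\pi\rfloor+m(s+1).
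$$

*Proof.* Consider a snapshot of length $\delta$ with matrix $A$. On it, $f_i^{(s)}=F(-A)^se_i$. By (3), this derivative has $L^2$ norm at most $\tau^s$ on the snapshot.

Choose a vector polynomial $P$ of degree at most $s$, without constant term, such that each of $g=f_i-P,\ \dot g,\dots,g^{(s-1)}$ has equal values at the two ends of the snapshot. These conditions form a nonsingular triangular system for the $s$ coefficients of $P$. The function $g^{(s)}$ has mean zero and differs from $f_i^{(s)}$ by a constant. Its norm is therefore at most $\tau^s$.

Truncate the $\delta$-periodic Fourier series of $g$ after the harmonic $J=\lfloor\beta\tau\delta/(2\pi)\rfloor$. Every omitted angular frequency exceeds $\beta\tau$, so the $L^2$ error is at most $\beta^{-s}$. The resulting approximation of $f_i$ takes values in the span of $2J+1+s$ vectors. Summing the dimensions and the squared errors over the snapshots proves the claim. ∎

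### C. Consequences for scores and volumes

**Lemma 3.** For every node $i$ and every $N\ge0$,
$$
q_i\big(1-\varepsilon_N(f_i)^2\big)\le N,\qquad q_i\le1+\frac{\sqrt3}{\pi}\|\dot f_i\|_{L^2}.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal V$. Multiplying the second identity in (2) by $\Pi$ and taking the trace gives
$$
\sum_jq_j\|\Pi f_j\|_{L^2}^2=\dim\mathcal V. \tag{6}
$$
Keeping only the term $j=i$ and using (3) proves the first inequality.

For the second, we may assume $q_i\ge1$. Put $\theta_\ell=q_i\|c_\ell\|^2$, where $c_\ell$ are the cosine coefficients of $f_i$. By (2), $q_ic_\ell c_\ell^\top\preceq I$, so $0\le\theta_\ell\le1$. By (3), $\sum_\ell\theta_\ell=q_i$.

Under these constraints, $\sum_\ell\ell^2\theta_\ell$ is smallest when the lowest indices are filled first. The minimum is the value at $q_i$ of the piecewise linear interpolant of $\psi(x)=x(x-1)(2x-1)/6$ at the integers. Since $\psi$ is convex on $[1,\infty)$, (4) gives
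$$
\frac{q_i\|\dot f_i\|_{L^2}^2}{\pi^2}\ge\psi(q_i)\ge\frac{q_i(q_i-1)^2}{3}.\qquad∎
$$

**Lemma 4.** Let $p\in\Delta$ have $k\le n/\nu$ drivers, and let a curve $g_i$ be given for each driver. Put
$$
X=n\sum_{i:\,p_i>0}p_i\int_0^1g_ig_i^\top\,\mathrm dt,\qquad\varepsilon_N=\max_{i:\,p_i>0}\varepsilon_N(g_i).
$$

1. If $\varepsilon_N\le Y/\max\{N,1\}$ for all $N\ge0$, then $(\det X)^{1/n}\le650\,Y^2/\nu^2$.
2. If $\varepsilon_0\le1$ and $1\le N\le(1-\eta)\nu$ with $\eta>0$, then $(\det X)^{1/n}\le2\varepsilon_N^{2\eta}$.

*Proof.* Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $X$. The sum of the minimizing subspaces of the $k$ curves has dimension at most $kN$. The trace of $X$ on its orthogonal complement is at most $n\varepsilon_N^2$. By the Ky Fan principle,
$$
\sum_{j>kN}\mu_j\le n\varepsilon_N^2. \tag{7}
$$

For the first claim, fix $j$ and take $N=\lfloor j/(2k)\rfloor$. Then $j-kN\ge j/2$ and $\max\{N,1\}\ge j/(4k)$. Thus (7) gives $\mu_j\le32nk^2Y^2/j^3$. Multiply these bounds, and use $n!\ge(n/\mathrm e)^n$ and $32\mathrm e^3<650$.

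For the second claim, put $\theta=kN/n\le1-\eta$. Apply the arithmetic–geometric mean inequality separately to the first $kN$ eigenvalues and to the rest. Since $\operatorname{tr}X\le n$ and $\varepsilon_N\le1$,
$$
(\det X)^{1/n}\le\theta^{-\theta}(1-\theta)^{-(1-\theta)}\varepsilon_N^{2(1-\theta)}\le2\varepsilon_N^{2\eta}.\qquad∎
$$

## IV. Extremal networks

In this section, we construct networks on $n\ge2$ nodes that node 1 controls efficiently by itself. Disjoint copies give arbitrarily large networks with the same efficiency and the same number of nodes per driver.

### A. A static path

**Proposition 2.** There is a static system on a bidirectional path, with signed weights and strength at most $\pi n$, whose unique VCS is $e_1$. It also satisfies $W(\mathbf 1/n)\preceq W(e_1)$.

*Proof.* Consider the uniform measure on the $n$ points $a-(n+1)/2$, $a=1,\dots,n$. Its Jacobi matrix $J$, associated with the discrete Chebyshev polynomials, has zero diagonal and the off-diagonal entries
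$$
b_j=\frac j2\sqrt{\frac{n^2-j^2}{4j^2-1}}\qquad(j=1,\dots,n-1).
$$
The eigenvalues of $J$ are these $n$ points, and the first component of each unit eigenvector has modulus $n^{-1/2}$ [20].

Let $K$ be the skew-symmetric tridiagonal matrix with $K_{j+1,j}=b_j$. Then $K=-\mathrm iZJZ^*$, where $Z=\operatorname{diag}(1,\mathrm i,\dots,\mathrm i^{n-1})$. Let $W_j^0$ be the Gramians of $2\pi K$. Distinct eigenvalues of $2\pi K$ differ by nonzero integer multiples of $2\pi\mathrm i$. Integrating in an orthonormal eigenbasis therefore gives $W_1^0=I/n$. Since $\mathrm e^{2\pi Kt}$ is orthogonal, we also have $\operatorname{tr}W_j^0=1$ and $\sum_jW_j^0=I$.

Set $\gamma_j=\sqrt{2j-1}$ and $A=2\pi\Gamma K\Gamma^{-1}$. With absent terms read as zero, the $j$-th absolute column sum of $A$ is
$$
2\pi\,\frac{b_j\gamma_{j+1}+b_{j-1}\gamma_{j-1}}{\gamma_j}\le\pi n\left(\frac{j}{2j-1}+\frac{j-1}{2j-1}\right)=\pi n.
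$$
By (1), $\operatorname{tr}(W_1^{-1}W_j)=n/(2j-1)<n$ for $j\ge2$. Proposition 1 shows that $e_1$ is a VCS and that no VCS has another driver. Finally, $\gamma_j\ge1$ gives $W(\mathbf 1/n)\preceq\Gamma^2/n=W_1$. ∎

### B. A criterion for temporal networks

**Lemma 5.** Suppose that there are bounded measurable functions $\omega_j$ such that every solution of $\dot z=-A(t)^\top z$ satisfies
$$
z_j(t)^2\le\omega_j(t)\|z_1\|_{L^2}^2\qquad(j\ge2,\ 0\le t\le1).
$$
If $\int_0^1\omega_j\,\mathrm dt\le\Omega$ for all $j\ge2$, then $W_1\succ O$ and $\operatorname{eff}(e_1)\ge\min\{1,n/\Omega\}$. If $\Omega<n$, then $e_1$ is the unique VCS.

*Proof.* The solutions are $z(t)=\Phi(1,t)^\top y$, and $y^\top W_1y=\|z_1\|_{L^2}^2$. If this vanishes, then $z\equiv0$ and $y=0$. Thus $W_1\succ O$. For $\phi=\Phi(1,t)e_j$,
$$
\phi^\top W_1^{-1}\phi=\max_{y\ne0}\frac{(y^\top\phi)^2}{y^\top W_1y}\le\omega_j(t).
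$$
Integration gives $\operatorname{tr}(W_1^{-1}W_j)\le\Omega$, and Proposition 1 applies. ∎

### C. Undirected temporal stars

**Proposition 3.** Let $\tau\ge2$, $k=n-1$, and $a=\min\{\tau,k\}$. There are two symmetric systems on a star, each with nonnegative edge weights, $k$ snapshots, and strength at most $\tau$, such that:

1. the first is dissipative and satisfies the hypothesis of Lemma 5 with $\Omega=400k^3/a^2$;
2. the second satisfies it with $\Omega=800k^3/a^3$.

In both cases, $W(\mathbf 1)\preceq(1+\Omega)W_1$.

*Proof.* Divide $[0,1]$ into slots $I_2,\dots,I_n$ of length $\delta=1/k$. During $I_j$, connect the hub to leaf $j$ only:
$$
\dot x_1=\tfrac a2(x_j-x_1),\qquad\dot x_j=\tfrac a2(x_1-x_j).
$$
In the first system, $\dot x_j=0$ outside $I_j$. This is a consensus system, so it is dissipative. In the second, $\dot x_j=-ax_j$ before $I_j$ and $\dot x_j=ax_j$ after $I_j$. All absolute column sums are at most $a$.

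On $I_j$, an adjoint solution has the form $z_1=\sigma+w$, $z_j=\sigma-w$. Here $\sigma$ is constant and $w=w_0\mathrm e^{as}$, where $s\in[0,\delta]$ is the time since the slot began. Let $h=a\delta\le1$, and let bars denote averages over $I_j$. Since $|w(s)-w(s')|\ge a|w_0||s-s'|$,
$$
\int_{I_j}z_1^2\,\mathrm dt=\delta\bar z_1^2+\int_{I_j}(w-\bar w)^2\,\mathrm dt\ge\delta\Big(\bar z_1^2+\frac{h^2w_0^2}{12}\Big).
$$
Moreover, $|z_j|=|\bar z_1-\bar w-w|\le|\bar z_1|+2\mathrm e|w_0|$ on $I_j$. The Cauchy–Schwarz inequality gives
$$
z_j(t)^2\le\frac{1+48\mathrm e^2/h^2}{\delta}\int_{I_j}z_1^2\,\mathrm dt\le\frac{400k^3}{a^2}\int_{I_j}z_1^2\,\mathrm dt\qquad(t\in I_j). \tag{8}
$$

In the first system, $z_j$ is constant on each side of $I_j$, so (8) holds for all $t$. In the second, (8) holds for all $t$ with the additional factor $\mathrm e^{-2a\operatorname{dist}(t,I_j)}$. This factor has integral at most $\delta+1/a\le2/a$. This proves both values of $\Omega$.

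In either case, $\|z_j\|_{L^2}^2\le\Omega\int_{I_j}z_1^2\,\mathrm dt$. Summing over the disjoint slots proves the last claim. ∎

In the second star, a direct input to a leaf is effective only for a time of order $1/a$. The hub is connected to each leaf at the moment when that leaf is most sensitive.

### D. Networks with few snapshots

A polynomial $P$ of degree at most $\ell$ on an interval of length $\delta$ satisfies the Markov and Nikolskii inequalities [21]:
$$
\max|\dot P|\le\frac{2\ell^2}{\delta}\max|P|,\qquad\max P^2\le\frac{(\ell+1)^2}{\delta}\int P^2\,\mathrm dt. \tag{9}
$$

**Proposition 4.** For $1\le m\le n$, there is a system with $m$ snapshots and strength at most $2$ such that $\operatorname{eff}(e_1)\ge n^{-20n/m}$.

*Proof.* Arrange nodes $2,\dots,n$ in $m$ directed paths leaving node 1, some possibly empty, each with at most $\ell=\lceil n/m\rceil$ edges. In the $j$-th slot of length $1/m$, give the edges of path $j$ weight $2$ and set all other entries to zero.

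In this slot, $z_1$ is a polynomial of degree at most $\ell$. The node $v$ at depth $d$ on path $j$ has $z_v=(-1/2)^dz_1^{(d)}$, and $z_v$ is constant on each side of the slot. By (9), Lemma 5 applies with
$$
\Omega=(m\ell^2)^{2\ell}\,m(\ell+1)^2\le n^{6\ell+5},
$$
where we used $m\ell^2\le2n^2\le n^3$. Hence $\operatorname{eff}(e_1)\ge n^{-10\ell}$, and $\ell\le2n/m$. ∎

## V. Limits on driver nodes and controllability scores

### A. Number of nodes per driver

Let $E_{\rm all}(\nu,\tau)$ be the supremum of $\operatorname{eff}(p)$ over all $n$, all systems of strength at most $\tau$, and all $p\in\Delta$ with at most $n/\nu$ drivers. Define $E_m$ and $E_{\rm dis}$ by restricting the supremum to systems with $m$ snapshots and to dissipative systems, respectively. All three are at most $1$.

**Theorem 1.** Let $\tau\ge2$, and let $\nu\ge2$ be an integer.

1. *Static networks.* If $\nu\le\tau/\pi$, then $E_1(\nu,\tau)=1$. If
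$$
(1-3\eta)\nu\ge\tau/\pi\quad\text{for some }0<\eta<1/3, \tag{10}
$$
then $E_1(\nu,\tau)\le3\mathrm e^{-\eta^3\nu}$.

2. *Temporal networks.* If (10) holds and $1\le m\le\nu$, then
$$
\nu^{-20\nu/m}\le E_m(\nu,\tau)\le3m^\eta\,\mathrm e^{-\eta^3\nu/m}.
$$

3. *Dissipative networks.*
$$
\frac1{400}\min\Big\{1,\frac{\tau^2}{\nu^2}\Big\}\le E_{\rm dis}(\nu,\tau)\le6000\,\frac{\tau^2}{\nu^2}.
$$

4. *General networks.*
$$
\frac1{800}\min\Big\{1,\frac{\tau^3}{\nu^2}\Big\}\le E_{\rm all}(\nu,\tau)\le650\,\frac{\tau^3}{\nu^2}.
$$
Moreover, $E_{\rm all}(\nu,\tau)=1$ if $\nu\le\tau^{3/2}/160$.

*Proof.* With $g_i=f_i$, the matrix in Lemma 4 is $X=W(q)^{-1/2}W(np)W(q)^{-1/2}$. Hence $(\det X)^{1/n}=\operatorname{eff}(p)$, and $\varepsilon_0\le1$ by (3).

*Upper bounds in 1 and 2.* If $\eta\nu/m<2$, the claimed bound exceeds $1$. Otherwise, apply Lemma 2 with $\beta=1+\eta$ and $s=\lfloor\eta\nu/m\rfloor-1\ge1$. By (10),
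$$
N\le(1+\eta)(1-3\eta)\nu+\eta\nu\le(1-\eta)\nu.
$$
The second part of Lemma 4 gives
$$
\operatorname{eff}(p)\le2m^\eta(1+\eta)^{-2\eta s}\le3m^\eta\mathrm e^{-\eta^3\nu/m}.
$$
The last step uses $s\ge\eta\nu/m-2$, $\log(1+\eta)\ge\eta/2$, and $2(4/3)^{4/3}<3$.

*Upper bound in 4.* By Lemma 1 and (5), the first part of Lemma 4 applies with $Y=\tau^{3/2}$.

*Upper bound in 3.* Here we normalize by the uniform allocation. Put $H(t)=W(\mathbf 1)^{-1/2}\Phi(1,t)$ and $g_i=He_i$. Dissipativity gives $\|\Phi(s,t)\|\le1$ for $s\ge t$. Since $\Phi(1,t)=\Phi(1,s)\Phi(s,t)$,
$$
W(\mathbf 1)\succeq\int_t^1\Phi(1,s)\Phi(1,s)^\top\mathrm ds\succeq(1-t)\,\Phi(1,t)\Phi(1,t)^\top.
$$
Thus $\|H(t)\|\le(1-t)^{-1/2}$. It follows that $\|g_i(0)\|\le1$ and $\|\dot g_i(t)\|\le\tau(1-t)^{-1/2}$. The curve $g_i$ therefore has length at most $2\tau$, and $\varepsilon_0(g_i)\le3\tau$.

Divide the curve into $N$ arcs of equal length. The span of their midpoints shows that $\varepsilon_N(g_i)\le\tau/N$. The first part of Lemma 4, with $Y=3\tau$, now gives
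$$
\operatorname{eff}(p)\le\left(\frac{\det W(p)}{\det W(\mathbf 1/n)}\right)^{1/n}=(\det X)^{1/n}\le6000\,\frac{\tau^2}{\nu^2}.
$$

*Lower bounds.* Take $n=\nu$ and $p=e_1$. Parts 1 and 2 follow from Propositions 2 and 4. For the two stars of Proposition 3, respectively,
$$
\frac n\Omega\ge\frac1{400}\min\Big\{1,\frac{\tau^2}{n^2}\Big\},\qquad\frac n\Omega\ge\frac1{800}\min\Big\{n,\frac{\tau^3}{n^2}\Big\}. \tag{11}
$$
Lemma 5 gives the lower bounds in parts 3 and 4.

Finally, let $n\le\tau^{3/2}/160$. If $n>800$, then (11) gives $\Omega<n$ for the second star. If $n\le800$, then $\tau^3\ge160^2n^2\ge32n^3>(\pi n)^3$, so Proposition 2 applies. In both cases, $e_1$ is the unique VCS. ∎

Theorem 1 has a consequence for the minimum energy in which the VCS does not appear. For $W(p)\succ O$, let
$$
\rho(p):=\max_{x\ne0}\frac{x^\top W(p)^{-1}x}{x^\top W(\mathbf 1/n)^{-1}x}
$$
be the worst-case energy relative to uniform actuation with the same budget. Set $\rho(p)=\infty$ if $W(p)$ is singular.

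**Corollary 1.** Let $\tau\ge2$, and let $\nu\ge2$ be an integer. Consider systems of strength at most $\tau$ and allocations with at most $n/\nu$ drivers.

1. If $\nu\le\tau/\pi$, some static system and allocation have $\rho(p)\le1$.
2. If (10) holds, every static system and allocation have $\rho(p)\ge\mathrm e^{\eta^3\nu}/(3+3\tau)$.
3. Some undirected temporal network and allocation have $\rho(p)\le800(1+\nu^2/\tau^3)$.

*Proof.* Part 1 follows from Proposition 2. Part 3 follows from (11) and the bound $\rho(e_1)\le(1+\Omega)/n$ given by Proposition 3.

For part 2, the smallest eigenvalue of $W(p^*)^{-1}W(p)$ is at most $\operatorname{eff}(p)$. Some target therefore needs at least $1/\operatorname{eff}(p)$ times as much energy under $p$ as under $p^*$. For a static system, Lemmas 1 and 3 give $q_i\le1+\tau$. Hence $W(p^*)\preceq(1+\tau)W(\mathbf 1/n)$, and Theorem 1 completes the proof. ∎

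**Remark 1.** If all $D_i\le D$, then Lemmas 1 and 4 and (5) give $\operatorname{eff}(p)\le650(D+1)\tau^2/\nu^2$. Consequently, a family of networks can keep its efficiency bounded below while $\nu/\tau\to\infty$ only if its number of snapshots is unbounded, its out-degrees are unbounded, and it is eventually not dissipative. The second star has all three properties.

### B. Largest controllability score

Let $\kappa_{\rm all}(\tau)$ be the supremum of $np_i^*$ over all $n$, all systems of strength at most $\tau$, all their VCSs, and all nodes. Define $\kappa_m(\tau)$ in the same way for systems with $m$ snapshots.

**Theorem 2.**

1. Every VCS of every system on $[0,T]$ satisfies
$$
np_i^*\le1+\frac{\sqrt3}{\pi}\,T\sum_j\sup_t|A_{ji}(t)|.
$$
The constant $\sqrt3/\pi$ cannot be reduced, even for static systems.

2. If $\tau\to\infty$ and $m\log(2m)=o(\tau)$, then $\kappa_m(\tau)=(1+o(1))\,\tau/\pi$.

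3. For $\tau\ge2$,
$$
\lfloor\tau^{3/2}/160\rfloor\le\kappa_{\rm all}(\tau)\le1+\tau^{3/2}.
$$
For all sufficiently large $\tau$, the lower bound is attained by an undirected temporal network with nonnegative edge weights and self-loops of both signs.

*Proof.* The upper bounds in parts 1 and 3 follow from Lemmas 1 and 3. The lower bound in part 3 was obtained at the end of the proof of Theorem 1.

For sharpness in part 1, take the matrix $2\pi K$ from Proposition 2. It satisfies $\operatorname{tr}((W_1^0)^{-1}W_j^0)=n$ for every $j$, so $e_1$ is a VCS. Its first absolute column sum is $\pi\sqrt{(n^2-1)/3}$. The inequality in part 1 then reads $n\le1+\sqrt{n^2-1}$, which is asymptotically tight.

For part 2, Proposition 2 gives $\kappa_m(\tau)\ge\lfloor\tau/\pi\rfloor$. Fix $\eta\in(0,1)$, and apply Lemma 2 with
$$
\beta=1+\eta,\qquad s=\left\lceil\frac{\log(m/\eta)}{2\log(1+\eta)}\right\rceil.
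$$
Then $\varepsilon_N(f_i)^2\le\eta$, and Lemma 3 gives
$$
(1-\eta)q_i\le(1+\eta)\tau/\pi+m(s+1).
$$
The last term is $o(\tau)$. Let $\tau\to\infty$ and then $\eta\to0$. ∎

### C. Controllability scores on a prescribed graph

Let $G$ be a directed graph without loops. A system is *on $G$* if, for $j\ne i$, the entry $A_{ji}(t)$ vanishes identically unless $i\to j$ is an edge of $G$. Its diagonal entries are free.

Let $\mathcal R(S)$ be the set of nodes reachable from $S$, including $S$, and let $\deg i$ be the out-degree of $i$. Define
$$
\mathcal P_G:=\{p\in\Delta: n\,p(S)\le|\mathcal R(S)|\text{ for every }S\}.
$$
Let $\kappa_G(i,\tau)$ be the supremum of $np_i^*$ over the systems on $G$ of strength at most $\tau$ and their VCSs.

**Lemma 6.** Every tree with $k\le\tau/12$ nodes, directed away from its root, carries a temporal network with nonnegative weights and strength at most $\tau$ whose unique VCS is concentrated on the root.

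*Proof.* See the Appendix. ∎

We also use three known facts.

- **(a)** If all nodes are reachable from $i$ and the diagonal is free, then $(A,e_i)$ is controllable for generic weights [1].
- **(b)** Since $|\mathcal R(S)|$ is monotone and submodular, the vertices of $n\mathcal P_G$ are the greedy vectors [22]. For an ordering $i_1,\dots,i_n$ of the nodes, the greedy vector is
$$
\alpha_{i_k}=|\mathcal R(\{i_1,\dots,i_k\})|-|\mathcal R(\{i_1,\dots,i_{k-1}\})|.
$$
- **(c)** For a finite sum with positive coefficients, the gradient of $x\mapsto\log\sum_\alpha c_\alpha\mathrm e^{\alpha^\top x}$ maps $\mathbb R^n$ onto the relative interior of the convex hull of the exponents $\alpha$ [23].

**Theorem 3.**

1. Every VCS of every system on $G$ lies in $\mathcal P_G$. Conversely, every point in the relative interior of $\mathcal P_G$ is the unique VCS of a static system on $G$ with positive edge weights and no restriction on strength.

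2. For every node $i$ and every $\tau\ge2$,
$$
\min\{|\mathcal R(i)|,\lfloor\tau/12\rfloor\}\le\kappa_G(i,\tau)\le\min\big\{|\mathcal R(i)|,\ 1+\tau\sqrt{\deg i+1}\big\}.
$$

*Proof.* For $i\in S$, the curve $f_i$ lies in $W(q)^{-1/2}\operatorname{span}\{e_j:j\in\mathcal R(S)\}$. Applying (3) and (6) to this subspace gives $q(S)\le|\mathcal R(S)|$.

For the converse, use (a) on each $\mathcal R(i)$ to choose a static $A$ on $G$, with positive edge weights, such that the range of every $W_i$ is $\operatorname{span}\{e_j:j\in\mathcal R(i)\}$. Multiplying $A$ by a small positive constant preserves these ranges. It also brings $W_i$ close to $e_ie_i^\top$, so we may assume that the $W_i$ are linearly independent.

Write $W_i=V_iV_i^\top$. By the Cauchy–Binet formula, $\det W(\xi)=\sum_\alpha c_\alpha\xi^\alpha$ with $c_\alpha\ge0$. The coefficient $c_\alpha$ is positive exactly when a basis of $\mathbb R^n$ can be formed from $\alpha_i$ columns of each $V_i$. Every such $\alpha$ lies in $n\mathcal P_G$. Every greedy vector occurs, because a basis can be extended in the given order. By (b), the convex hull of the exponents is $n\mathcal P_G$.

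Let $q$ lie in the relative interior of $n\mathcal P_G$. Its entries are positive because $\mathbf 1\in n\mathcal P_G$. By (c), there is a positive vector $\xi$ with
$$
\xi_i\operatorname{tr}(W(\xi)^{-1}W_i)=q_i\qquad(i=1,\dots,n).
$$
Take $\gamma_i=\sqrt{q_i/\xi_i}$ in (1). Then $\widetilde W(q)=\Gamma W(\xi)\Gamma$, and $\operatorname{tr}(\widetilde W(q)^{-1}\widetilde W_i)=1$ for all $i$. By Proposition 1 and linear independence, $q/n$ is the unique VCS of $\Gamma A\Gamma^{-1}$.

The upper bound in part 2 follows from part 1 and Lemmas 1 and 3. For the lower bound, let $k=\min\{|\mathcal R(i)|,\lfloor\tau/12\rfloor\}$, which we may assume to be positive. Choose a tree in $G$ with $k$ nodes and root $i$, apply Lemma 6, and set all other weights to zero. The determinant then factors into a homogeneous polynomial of degree $k$ for the tree and a linear factor for each remaining node. The tree therefore receives the budget $k/n$, all of it at node $i$. ∎

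For a node of bounded out-degree, $\kappa_G(i,\tau)$ thus has order $\min\{|\mathcal R(i)|,\tau\}$.

Part 1 gives a precise form to the upstream tendency observed in [11]. If no edge enters a set $S$, the inequality for its complement gives $p^*(S)\ge|S|/n$. For pairs of nodes, much less is true.

**Corollary 2.** Let $i\ne j$. The inequality $p_i^*\ge p_j^*$ holds for every VCS of every system on $G$ if and only if $i$ has no incoming edge and $j$ has no outgoing edge.

*Proof.* Under these conditions, Theorem 3 gives $q_i\ge1\ge q_j$. Otherwise, the greedy vector for an ordering with $j$ first and $i$ last has $\alpha_j>\alpha_i$. The same strict inequality holds at nearby points of the relative interior, and these are attained by Theorem 3. ∎

**Remark 2.** The use of $\Gamma$ is consistent with the coordinate invariance proved in [12]. There the input channels are transformed together with the state. Here $\Gamma A\Gamma^{-1}$ is a new network with its own node inputs.

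## VI. Concluding remarks

### A. Summary

The Gramian of the VCS provides a metric in which the influence of every node has bounded derivatives. From this property, we obtained limits that do not depend on the network size. At strength $\tau$, the threshold for the number of nodes per driver is $\tau/\pi$ for static networks. It has order $\tau$ for dissipative LTV networks and order $\tau^{3/2}$ for general LTV networks. Beyond the threshold, the least possible loss is at least exponential in the first class and quadratic in the other two. The same estimates relate the score of a node to its outgoing weights, its out-degree, and the set of nodes it can reach.

### B. Open questions

The thresholds describe the best network in each class, and a particular network can do much worse. The static extremal network has signed weights, and we do not know the threshold for static networks with nonnegative edge weights. The bounds for $m$ snapshots leave a logarithmic gap in the exponent. Finally, the score bounds concern only the VCS, and we have not obtained analogues for the average energy controllability score of [9].

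## Appendix: Proof of Lemma 6

Assume $k\ge2$, and label the root 1. Number the steps of a depth-first traversal $1,\dots,2k-2$. For $v\ne1$, let $d_v$ be the step that enters $v$ from its parent, and let $u_v$ be the step that returns. Both $d_v$ and $u_v-1$ have the parity of the depth of $v$.

Divide $[0,1]$ into $2k$ equal slots. Give the edge into $v$ weight $\tau$ in the slots $d_v,d_v+2,\dots,u_v-1$, and weight zero otherwise. The edges active in a slot are alternate edges of one path from the root. They form a matching, so the strength is at most $\tau$.

Let $z$ be an adjoint solution, and put $M_v=\max_t|z_v(t)|$. While the edge $w\to v$ is active, $z_v$ is constant and $\dot z_w=-\tau z_v$. In such a slot,
$$
|z_v|\le\frac{4k}{\tau}M_w\le\frac{M_w}{3}. \tag{12}
$$

The function $z_v$ changes only in a slot $s$ in which the edge to one of its children $v'$ is active, and it is affine there. In that case, $d_v<d_{v'}\le s<u_{v'}<u_v$. By parity, the edge into $v$ is active in both slots $s-1$ and $s+1$. Hence every value of $z_v$ is a convex combination of values covered by (12).

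It follows that $M_v\le M_w/3$, and so $M_v\le M_1/3$ for every $v\ne1$. Since $z_1$ is affine on each slot, (9) gives $M_1^2\le8k\|z_1\|_{L^2}^2$. Lemma 5 applies with $\Omega=8k/9<k$. ∎
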